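\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{setspace}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TN}{\mathcal{TN}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{ASSUMPTION}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of Post-Selection Validity\\ for the Feasible Weighted-LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
This paper gives a short proof of the theorem of Pelger and Zou that the debiased Weighted-LASSO has a truncated Gaussian distribution after selection, also when the noise variance is estimated. We replace their treatment of the estimated variance by one elementary inequality. Two Gaussians with the same mean and variance ratio $r\le 1$, truncated to the same interval, differ by at most $1-r$ in total variation. The inequality holds for every interval and follows from one change of variables. The resulting proof uses no square-root LASSO, no truncated $t$-distribution and no limit of the selection constraints. It also removes the moment and rate conditions of the theorem and gives a finite-sample error bound.
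\end{abstract}

\section{Introduction}

Our aim is an elementary proof of the distribution theory behind Panel-PoSI, the covariate selection method of \citet{PZ}, henceforth PZ. The method fits a Weighted-LASSO to each unit of a large panel, attaches a post-selection $p$-value to each active coefficient, and combines these $p$-values across the panel. It rests on Theorem 1 of PZ, which says that a debiased active coefficient is truncated Gaussian given the selection. The null $p$-values are then uniform, exactly if the noise variance is known and asymptotically if it is estimated.

The hard part is the estimated variance. For a fixed truncation interval the $p$-value is continuous in the variance. But the interval changes with the sample size. It can shrink or drift into the tail, and then the $p$-value is a ratio of two vanishing probabilities. PZ proceed in three stages. They convert the estimator into a square-root LASSO, invoke the truncated $t$-distribution of \citet{TLT}, and study the limits of the active and inactive constraints under conditions on the design, the dimension and the penalty.

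This paper replaces all three stages by Lemma \ref{lem}. Raising the variance makes the Gaussian kernel, scaled to have maximum one on the interval, larger at every point. Contracting the interval toward the mode shows that the integral of the kernel grows at most in proportion to the variance. Hence the feasible $p$-value differs from the exact one by at most the relative error of the variance estimate. This holds realization by realization, so we need neither a limit for the interval nor the joint distribution of the coefficient and the variance estimate. The rest of the proof uses only the Karush-Kuhn-Tucker (KKT) conditions and the independence of uncorrelated jointly Gaussian variables.

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:model} states the theorem and compares it with the original. Section \ref{sec:panel} adds the step from individual $p$-values to error control for the panel, and Section \ref{sec:concl} concludes. The Appendix contains the complete proofs.

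\subsection{Related Literature}\label{sec:lit}

The truncated Gaussian distribution for the LASSO with known variance is due to \citet{Lee}. Appendix \ref{app:known} is their argument, condensed and written with the weights of PZ. The panel step is a weighted Bonferroni bound of the kind used by \citet{Holm}, and we prove it by the same counting as PZ. We include both for completeness. Our contribution is the passage to an estimated variance.

\citet[Section 8.1]{Lee} remark that a consistent variance estimator can be plugged in when there are more observations than covariates. Continuity justifies this when the standardized interval has a nondegenerate limit, but such a limit need not exist in the setting of PZ (see Section \ref{sec:model}). \citet{Ota} shows that the intervals typically shrink to zero length in a proportional regime. \citet{TT} control the pivot by assuming bounds on the width and location of the interval. \citet{TRTW} obtain conservative plug-in inference in fixed dimension, using monotonicity in the variance for intervals on one side of the mean. \citet{McC} proves unconditional uniform validity of related intervals with estimated covariances, for a fixed finite set of models. The last three papers allow non-Gaussian noise. We keep the Gaussian noise of PZ, and need no restriction on the interval, the dimension or the probability of the selection event.

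Comparing the integrals of different powers of a log-concave function is a known tool in simulated annealing; see \citet{KV} and \citet{LV}. Contraction toward the mode is also a standard device for such functions. Lemma \ref{lem} is a one-dimensional use of these ideas. We are not aware of an earlier application of them to post-selection $p$-values.

\section{Sparse Linear Models}\label{sec:model}

We consider one unit of the panel, with response $Y=X\beta+\epsilon\in\RR^T$ and fixed covariates $X\in\RR^{T\times J}$. Given $\lambda>0$ and weights $\omega_k\in(0,\infty]$, the Weighted-LASSO $\hat\beta$ minimizes
\begin{equation}\label{eq:lasso}
\frac12\|Y-Xa\|^2+\lambda\sum_{k=1}^J\frac{|a_k|}{\omega_k}
\qquad\text{over } a\in\RR^J,
\end{equation}
where $1/\infty=0$.\footnote{This is the scaling of the KKT conditions in PZ. Their main text divides the squared loss by $T$, which amounts to replacing $\lambda$ by $T\lambda$ here.} Fix a set $M\subseteq\{1,\dots,J\}$, signs $s\in\{\pm1\}^M$ and an index $j\in M$. The selection event $\cM$ is the event that \eqref{eq:lasso} has a minimizer with support $M$ and signs $s$. When the minimizer is unique, as in PZ, this says that the estimator selects $(M,s)$.

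Write $X_M^+=(X_M^\top X_M)^{-1}X_M^\top$, $P_M=X_MX_M^+$ and $\eta=(X_M^+)^\top e_j$. The debiased estimator is $\bar\beta_M=\hat\beta_M+X_M^+(Y-X_M\hat\beta_M)=X_M^+Y$, so that $\bar\beta_j=\eta^\top Y$. We set
\[
\theta=\eta^\top X\beta,\qquad v=\eta^\top\Sigma\eta,\qquad \xi=\Sigma\eta/v,\qquad z=Y-\xi\bar\beta_j,
\]
where $\Sigma$ is the covariance matrix of $\epsilon$. Beyond normality, we assume only that these objects are defined.

\begin{assumption}{\bf Gaussian noise}\label{ass:gauss}\\
The noise is $\epsilon\sim\mathcal N(0,\Sigma)$, the matrix $X_M^\top X_M$ is invertible, $v>0$ and $\PP(\cM)>0$.
\end{assumption}

The truncation is that of PZ. With $c=(X_M^\top X_M)^{-1}(s_k/\omega_k)_{k\in M}$ and $\omega_{-M}^{-1}=(1/\omega_k)_{k\notin M}$, let
\[
A=\begin{bmatrix}
\lambda^{-1}X_{-M}^\top(I_T-P_M)\\
-\lambda^{-1}X_{-M}^\top(I_T-P_M)\\
-\diag(s)X_M^+
\end{bmatrix},
\qquad
b=\begin{bmatrix}
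\omega_{-M}^{-1}-X_{-M}^\top X_Mc\\
\omega_{-M}^{-1}+X_{-M}^\top X_Mc\\
-\lambda\diag(s)c
\end{bmatrix}.
\]
The weights enter only through $b$. Let $D\subseteq\RR$ be the closed interval with endpoints
\[
V^-(z)=\max_{i:(A\xi)_i<0}\frac{b_i-(Az)_i}{(A\xi)_i},
\qquad
V^+(z)=\min_{i:(A\xi)_i>0}\frac{b_i-(Az)_i}{(A\xi)_i},
\]
where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. We write $\TN(\theta,v;D)$ for $\mathcal N(\theta,v)$ conditioned on $D$.

Choose a tail by fixing $g(u)=u$, $g(u)=-u$ or $g(u)=|u|$. The exact $p$-value $p$ is the probability that $\TN(0,v;D)$ assigns to the set $\{u:g(u)\ge g(\bar\beta_j)\}$. If $\Sigma=\sigma^2I_T$ and $\hat\sigma^2>0$ estimates $\sigma^2$, the feasible $p$-value $\hat p$ uses $\hat v=\hat\sigma^2\|\eta\|^2$ in place of $v$. Equivalently, $\hat p$ is the tail probability of the studentized coefficient $t=\bar\beta_j/\sqrt{\hat v}$ under $\TN(0,1;\Omega)$, where $\Omega=D/\sqrt{\hat v}$. PZ use the residual estimator
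\begin{equation}\label{eq:sigma}
\hat\sigma^2=\|(I_T-P_M)Y\|^2/(T-|M|),\qquad |M|<T.
\end{equation}
The total variation distance between two distributions is $\sup_B|Q_1(B)-Q_2(B)|$, taken over Borel sets $B$.

\begin{theorem}{\bf Truncated Gaussian law with known or estimated variance}\label{thm:main}\\
Suppose Assumption \ref{ass:gauss} holds.
\begin{enumerate}
\item[(a)] Given $\cM$ and $z$, the coefficient $\bar\beta_j$ has distribution $\TN(\theta,v;D)$. If $\theta=0$, then $p$ is uniform on $[0,1]$ given $\cM$.
\item[(b)] Let $\Sigma=\sigma^2I_T$, let $\hat\sigma^2>0$ be any estimator, and put
\[
\delta=1-\min\{\hat\sigma^2/\sigma^2,\ \sigma^2/\hat\sigma^2\}.
\]
Then $|\hat p-p|\le\delta$ almost surely on $\cM$. Suppose also that $\theta=0$ and that $\hat\sigma^2$ is a function of $z$, as is the case for \eqref{eq:sigma}. Then the distribution of $t$ given $\cM$ and $z$ is within $\delta$ of $\TN(0,1;\Omega)$ in total variation.
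\item[(c)] Consider any sequence of models with $\Sigma=\sigma^2I_T$ and $\theta=0$, in which $\hat\sigma^2/\sigma^2\to1$ in probability given $\cM$ as $T\to\infty$. Then, given $\cM$, the bound $\delta$ tends to zero in probability and $\hat p$ converges in distribution to $\mathrm{Unif}[0,1]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. Part (a) is the known-variance half of Theorem 1 in PZ, stated explicitly in their Theorem A.1. Parts (b) and (c) give the feasible half, their Theorem A.3. The condition on $\hat\sigma^2$ in (c) is their consistency Assumption A.4. We do not use sparsity of $\beta$, the bound $J<T$, or their Assumption A.5, which requires convergence of $X_M^\top X_M/T$ and rates for $J$ and $\lambda$. Every ingredient of the model, including $(M,s)$, may change with $T$.

Two points of interpretation matter. First, PZ write $\beta_j$ for the mean parameter $\theta=\beta_j+\eta^\top X_{-M}\beta_{-M}$. The two agree if $M$ contains the support of $\beta$, or if the omitted signal is orthogonal to $X_M$. Whenever they agree, we obtain the statement of PZ as printed. When they differ, the printed statement cannot hold, because the density ratio of $\TN(\theta,v;D)$ to $\TN(\beta_j,v;D)$ is not constant. The null hypothesis must then refer to the coefficient $\theta$ in the selected regression, as in \citet{Lee}.

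Second, the approximating distribution $\TN(0,1;\Omega)$ moves with $T$, which is why we state convergence through a distance. If the endpoints of $\Omega$ converge in probability to those of a fixed interval $\Omega_\infty$ of positive length, then (b) and (c) give the weak limit $\TN(0,1;\Omega_\infty)$ for $t$. No such limit exists in general. Take $X^\top X=TI_J$, $J=\lfloor T/2\rfloor$, unit weights, $\sigma=1$ and the rate $\lambda/T=\sqrt{\log (J)/T}$ of PZ. For $s_j=1$ we get $D/\sqrt v=[\sqrt{\log J},\infty)$, which escapes to infinity. Theorem \ref{thm:main} covers this case as well.

\section{Multiple Testing Adjustment for the Panel}\label{sec:panel}

We now recover the panel guarantee, Theorem 2 of PZ. Let $\cS$ be the joint selection outcome of the units $n=1,\dots,N$, with active sets $M^{(n)}$ that are not all empty. Let $\cK_j=\{n:j\in M^{(n)}\}$. The simultaneity counts and the cohesion coefficient are
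\[
N_j=\sum_{n\in\cK_j}|M^{(n)}|,
\qquad
\rho=\Big(\sum_{j:\cK_j\ne\emptyset}\frac{|\cK_j|}{N_j}\Big)^{-1}.
\]
Each pair $(j,n)$ with $n\in\cK_j$ has a null hypothesis $H_{0,j}^{(n)}$ and a $p$-value $p_j^{(n)}$.

\begin{assumption}{\bf Conditionally valid $p$-values}\label{ass:valid}\\
If $H_{0,j}^{(n)}$ is true, then $\PP(p_j^{(n)}\le x\mid\cS)\le x$ for all $x\ge0$.
\end{assumption}

For independent units, Theorem \ref{thm:main}(a) verifies this assumption, because the selections of the other units carry no information about unit $n$. The next result holds under any dependence for which the assumption is met.

\begin{theorem}{\bf Family-wise error control}\label{thm:fwer}\\
Suppose Assumption \ref{ass:valid} holds. Reject $H_{0,j}^{(n)}$, and with it $\bigcap_{n'\in\cK_j}H_{0,j}^{(n')}$, whenever $p_j^{(n)}\le\rho\gamma/N_j$. Given $\cS$, the probability of rejecting any true hypothesis is at most $\gamma$.
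\end{theorem}

The proof is in Appendix \ref{app:fwer}. PZ also study a separate procedure for nested hypotheses, which we do not treat.

\section{Conclusion}\label{sec:concl}

A truncated Gaussian distribution is stable under relative changes of its variance, uniformly over all truncation intervals. This reduces the theorem for the feasible Weighted-LASSO to the case of a known variance, with consistency of the variance estimator as the only asymptotic condition. The reduction uses nothing about the LASSO except that the truncation set is an interval, so it applies to every convex selection event in the Gaussian model.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Known Variance}\label{app:known}

\textbf{Proof of (a):} First, we describe $\cM$. By the KKT conditions, a vector $a$ with support $M$ and signs $s$ minimizes the convex function \eqref{eq:lasso} if and only if its residual $R=Y-X_Ma_M$ satisfies
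\[
X_k^\top R=\lambda s_k/\omega_k\quad(k\in M),
\qquad
|X_k^\top R|\le\lambda/\omega_k\quad(k\notin M).
\]
The equations say that $a_M=X_M^+Y-\lambda c$, and hence $R=(I_T-P_M)Y+\lambda X_Mc$. The inequalities then become the first two blocks of $AY\le b$. The sign requirement $\diag(s)a_M>0$ becomes the third block, with strict inequality. These conditions on $Y$ therefore characterize $\cM$.

Second, we condition on $z$. We have $Y=z+\xi\bar\beta_j$. The conditions for $z+\xi u$ read $(A\xi)_iu\le b_i-(Az)_i$, strictly in the third block. Their solution set $D_z$ is thus either empty or equal to $D$ up to endpoints. Since $\mathrm{Cov}(z,\bar\beta_j)=\Sigma\eta-\xi v=0$, the variable $\bar\beta_j\sim\mathcal N(\theta,v)$ is independent of $z$. If $\varphi$ is its density, then for every bounded measurable $h$,
\[
\EE\big[h(z,\bar\beta_j)\mathbf 1_{\cM}\big]=\EE\int_{D_z}h(z,u)\varphi(u)\,du .
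\]
So $D$ has positive length almost surely on $\cM$, and $\bar\beta_j$ has distribution $\TN(\theta,v;D)$ given $\cM$ and $z$. The conditional distribution of $g(\bar\beta_j)$ is continuous. If $\theta=0$, then $p$ is its survival function evaluated at $g(\bar\beta_j)$. Thus $p$ is uniform given $\cM$ and $z$, and hence given $\cM$.\hfill\textbf{[QED]}

\subsection{Estimated Variance}

\begin{lemma}{\bf Change of variance}\label{lem}\\
Let $D$ be a closed interval of positive length, possibly unbounded. Let $\theta\in\RR$, $0<v_1\le v_2$ and $r=v_1/v_2$. Then $Q_1=\TN(\theta,v_1;D)$ and $Q_2=\TN(\theta,v_2;D)$ are within $1-r$ of each other in total variation.
\end{lemma}

\noindent\textbf{Proof:} Let $m$ be the point of $D$ nearest to $\theta$, and put $\psi(u)=\big((u-\theta)^2-(m-\theta)^2\big)/(2v_1)$. The two densities on $D$ are $e^{-\psi}/Z_1$ and $e^{-r\psi}/Z_2$, with normalizing constants $Z_1$ and $Z_2$. The map $u\mapsto m+r(u-m)$ sends $D$ into itself. As $\psi$ is convex and $\psi(m)=0$, we have $\psi(m+r(u-m))\le r\psi(u)$. Therefore
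\[
Z_1\ \ge\ r\int_De^{-\psi(m+r(u-m))}\,du\ \ge\ r\int_De^{-r\psi(u)}\,du\ =\ rZ_2 .
\]
Since $\psi\ge0$ on $D$, this gives $re^{-\psi}/Z_1\le e^{-r\psi}/Z_2$. Hence $Q_1(B)-Q_2(B)\le(1-r)Q_1(B)\le1-r$ for every Borel set $B$. Applying this to the complement of $B$ gives the opposite bound.\hfill\textbf{[QED]}

\medskip
\noindent\textbf{Proof of (b) and (c):} Fix a realization in $\cM$ for which $D$ has positive length. Since $\hat v/v=\hat\sigma^2/\sigma^2$, Lemma \ref{lem} shows that $Q=\TN(0,v;D)$ and $\hat Q=\TN(0,\hat v;D)$ are within $\delta$ in total variation. The numbers $p$ and $\hat p$ are the probabilities of one and the same set under $Q$ and $\hat Q$. Hence $|\hat p-p|\le\delta$.

Next let $\theta=0$ and let $\hat\sigma^2$ be a function of $z$. This covers \eqref{eq:sigma}, because $\xi=\eta/\|\eta\|^2$ lies in the column space of $X_M$, so that $(I_T-P_M)Y=(I_T-P_M)z$. Given $\cM$ and $z$, the number $\hat v$ is a constant and $\bar\beta_j\sim Q$ by (a). Division by $\sqrt{\hat v}$ maps $Q$ to the conditional distribution of $t$, maps $\hat Q$ to $\TN(0,1;\Omega)$, and preserves total variation. This proves (b).

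In (c), consistency gives $\delta\to0$ in probability given $\cM$. Thus $\hat p$ differs from the exactly uniform variable $p$ by a term that vanishes in probability, and so it converges in distribution to $\mathrm{Unif}[0,1]$.\hfill\textbf{[QED]}

\section{Proof of Theorem \ref{thm:fwer}}\label{app:fwer}

\textbf{Proof:} Given $\cS$, the thresholds are constants. A false rejection requires $p_j^{(n)}\le\rho\gamma/N_j$ for some true $H_{0,j}^{(n)}$. By the union bound and Assumption \ref{ass:valid}, this has conditional probability at most $\sum_{j:\cK_j\neq\emptyset}|\cK_j|\,\rho\gamma/N_j=\gamma$.\hfill\textbf{[QED]}

\singlespacing
\end{document}
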